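\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{palatino,amssymb,mathtools,microtype}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathbf e}
\newcommand{\tr}{^{\intercal}}
\renewcommand{\Pr}{\mathbb P}

\begin{document}

\title[Tastes or Mistakes?]{Tastes or Mistakes? Identification of Dynamic Discrete Choice Models with Persistent Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The random term in a discrete choice model may be a taste, which the agent enjoys, or a mistake, which only moves her choice. Static choice probabilities depend only on the sum of the two. We show that dynamic choice probabilities can separate them. We study a stationary model with finitely many alternatives, i.i.d.\ shocks, and an agent who foresees that she will make mistakes. Payoffs are additive in prices, which have full support and follow a nondegenerate vector autoregression. The other states satisfy two conditions that hold, for example, in models with switching costs. Choice probabilities then identify the discount factor, the distribution of the total shock, and the welfare effects of transfers and price changes, with no parametric assumption on shocks or nonprice payoffs. If tastes and mistakes are independent and a standard deconvolution condition holds, the multivariate distribution of each is identified. If there are also independent, mean-zero mistakes that the agent does not foresee, and variances are finite, the mean squared mistake is identified within a factor of two. This factor cannot be improved.

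\medskip
\noindent\textbf{Keywords:} Dynamic discrete choice, Nonparametric identification, Decision errors, Welfare, Deconvolution

\medskip
\noindent\textbf{JEL}: C14, C25, D60, D91
\end{abstract}

\maketitle

\section{Introduction}

Dynamic discrete choice (DDC) models in the tradition of \citet{rust87} explain randomness in behavior by shocks to utility. This interpretation carries much of the weight in applications. It is the reason why an extra alternative always raises welfare, and why an agent who behaves erratically is inferred to value flexibility highly. If the randomness comes from mistakes, both conclusions can fail. In a static additive model, choice data cannot settle the matter, because choice probabilities depend only on the sum of tastes and mistakes.

In this paper we show that dynamic choices can settle it. We start from an observation of \citet[henceforth BSX]{bsx}: in a DDC model the shock distribution has two jobs. It generates today's choice, and it is the agent's belief about tomorrow's payoffs. Accordingly, the quantile function of the shock appears twice in the Bellman-like equation that BSX derive, once as a cutoff and once inside an option value. They solve for one function that does both jobs. But a mistake moves the cutoff without delivering any payoff. Hence, if the two occurrences can be identified separately, the gap between them measures mistakes.

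We carry this out for any finite number of alternatives. The shocks are i.i.d.\ over time. Payoffs are additive in prices, which have full support and follow a vector autoregression satisfying Assumption~\ref{as:price}. The nonprice states satisfy Assumptions~\ref{as:twin} and~\ref{as:steer}. These hold in the standard switching cost model, and in the engine replacement model under a condition on costs. The discount factor, the nonprice payoffs and all shock distributions are unknown. In this setting we obtain four results.

First, choice probabilities identify the discount factor, the rule by which the agent chooses from a menu, and the value she attaches to facing that menu (Theorem~\ref{th:main}). No link between the rule and the value is assumed. For an agent who foresees her mistakes, the welfare effects of transfers and price changes are then identified, whatever the dependence between tastes and mistakes.

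Second, if tastes and foreseen mistakes are independent, their two distributions are identified under a standard deconvolution condition (Theorem~\ref{th:split}). Each may be arbitrarily correlated across alternatives, and mistakes may have a nonzero mean. The characteristic function of the mistakes is
\[
\varphi_\xi(t)=\exp\left\{\int_0^1\Big[1-\frac{\Lambda(\lambda t)}{\varphi_\eta(\lambda t)}\Big]\frac{d\lambda}{\lambda}\right\},
\]
where $\varphi_\eta$ comes from the choice rule and $\Lambda$ from the menu value.

Third, suppose the agent also makes independent, mean-zero mistakes that she does not foresee, and that variances are finite. Then the mean squared mistake is identified within a factor of two, and two is the best possible constant (Theorem~\ref{th:naive}).

Fourth, if the discount factor is known and a renewal condition holds at all states, a foreseen bias that depends freely on the nonprice state is identified as well (Theorem~\ref{th:bias}). In particular, real switching costs can be told apart from foreseen inertia.

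\subsection{Literature}
\citet{mt} show how little a DDC model identifies without further restrictions. With an unknown shock distribution, \citet{nt} derive bounds for discrete states. \citet{agui}, \citet{blevins} and \citet{chen} obtain point identification from special regressors or exclusion restrictions. BSX obtain it for binary choice with linear payoffs, a known discount factor and a contraction condition. The discount factor is studied by \citet{komarova} and \citet{ad}, with a known shock distribution. In all of these papers the whole shock is a payoff. The entropy-regularized models of inverse reinforcement learning lead to the same Bellman equation as the dynamic logit; see \citet{rr}. To our knowledge, no earlier result separates tastes from mistakes nonparametrically using the choice probabilities of a DDC model. Theorem~\ref{th:main} also applies when there are no mistakes. It then identifies the shock distribution and the discount factor together, although the prices shift both payoffs and beliefs.

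The idea of comparing the value of a menu with choices from it comes from decision theory. \citet{as} use the two together to identify taste uncertainty. \citet{dl} identify random temptations from preferences over menus, and \citet{ails} use the comparison to define naivete. \citet{fs} and \citet{ke} model agents who dislike choosing or who expect to err. \citet{cw} is a recent identification result of this kind. In an experiment, \citet{carrera} measure perceived time inconsistency from the failure of the envelope theorem in elicited valuations, and the binary case of our Theorem~\ref{th:split}(i) rests on the same idea. These papers observe valuations, or preferences or choices over a rich set of menus. We must recover the menu value from choice probabilities in a single stationary environment.

Other work separates preferences from noise by using response times \citep{afn}, or by assuming that the noise comes from optimal learning with Shannon costs \citep{wang}. Our last step integrates the logarithmic derivative of a characteristic function, as in the constructive form of the lemma of \citet{kotlarski}. Here the menu value takes the place of a second measurement.

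\section{Single Agent Dynamic Discrete Choice with Mistakes}

In each period of an infinite horizon, an agent observes a state $X=(S,Z)$ and chooses $Y\in\{0,\dots,J\}$. The component $S$ lies in a metric space $\cS$ and may respond to her choices. The component $Z\in\R^J$ is exogenous: $Z_j$ is the money gained by choosing $j$ rather than $0$. We refer to $Z$ as prices. Every vector $q\in\R^J$ is given a zeroth coordinate $q_0=0$. We write $\e_1,\dots,\e_J$ for the unit vectors and $\one$ for their sum.

The payoff from alternative $j$, in units of money, is
\[
u_j(S)+Z_j+\epsilon_j,
\]
where $\epsilon\in\R^J$ is the \emph{taste shock}. Let $v_j(X)$ be the expected discounted payoff from choosing $j$, excluding the current taste shock. The agent chooses
\begin{equation}\label{eq:choice}
Y=\argmax_{0\le j\le J}\ \{v_j(X)+\eta_j\},\qquad \eta=\epsilon+\xi .
\end{equation}
The vector $\xi\in\R^J$ is the \emph{mistake}. It may be a slip, a misperception or a passing temptation, and it does not enter the payoff. The usual DDC model is the case $\xi=0$.

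\begin{assumption}[Conditional independence]\label{as:ci}
(i) In each period, $(\epsilon,\xi)$ is drawn from a fixed distribution, independently of the current state and of the past. Given the present and the past, the next state has distribution $P_Y(\cdot|S)\times K(\cdot|Z)$.
(ii) $\epsilon$ and $\xi$ are integrable, $\E\epsilon=0$, and $\eta$ has a Lebesgue density that is positive almost everywhere.
(iii) Each $u_j$ is bounded and measurable, and the discount factor satisfies $0<\beta<1$.
\end{assumption}
\noindent
The restriction $\E\epsilon=0$ is a normalization, since a mean taste belongs in $u$. The mean of $\xi$ is free, and so is the dependence between $\epsilon$ and $\xi$.

\begin{assumption}[Persistent prices]\label{as:price}
Next period's prices are $Z'=\Phi Z+\nu$. The matrix $\Phi$ is invertible and has spectral radius at most one. The innovations $\nu$ are i.i.d.\ and integrable, and their characteristic function has no zeros.
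\end{assumption}
\noindent
This allows stationary prices and random walks, with Gaussian or Laplace innovations for example. We use $P_j$ and $K$ also for the conditional expectation operators, which act on the arguments $s$ and $z$ respectively.

\subsection{Characterization of the value function}
Let $y\in\R^J$ collect the differences $y_j=v_j-v_0$, and let $Y(y)$ be the choice \eqref{eq:choice} at $y$. Define the \emph{choice rule} $C=(C_1,\dots,C_J)$ and the \emph{menu value} $A$ by
\[
C_j(y)=\Pr\big(Y(y)=j\big),\qquad A(y)=\E\big[y_{Y(y)}+\epsilon_{Y(y)}\big].
\]
Let $M(y)=\max_{0\le j\le J}y_j$. The gradient of $M$ indicates the maximizer, so
\begin{equation}\label{eq:A}
C(y)=\E\nabla M(y+\eta),\qquad A(y)=\E\big[M(y+\eta)-\xi\tr\nabla M(y+\eta)\big].
\end{equation}
Without mistakes, $\nabla A=C$, which is the Williams--Daly--Zachary identity \citep{mcfadden}. With mistakes the identity generally fails.

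To see the connection with BSX, take $J=1$ and let $Q$ be the quantile function of $-\eta$. At choice probability $p$,
\[
y=Q(p),\qquad A(y)=p\,Q(p)-\int_0^p\E[-\epsilon\mid-\eta=Q(\tau)]\,d\tau .
\]
In their model the integrand is $Q(\tau)$. Here it is a second unknown function.

Let $\ell_j(y)=y_j-\max_{k\ne j}y_k$ be the lead of alternative $j\in\{0,\dots,J\}$.

\begin{lemma}\label{lem:basic}
Suppose Assumption~\ref{as:ci} holds. Then
\begin{enumerate}
\item[(R1)] $C$ is one-to-one;
\item[(R2)] $A$ is continuous and $A-M$ is bounded;
\item[(R3)] for each $j\in\{0,\dots,J\}$, $A(y)-y_j\to0$ as $\ell_j(y)\to\infty$.
\end{enumerate}
\end{lemma}
\noindent
Property (R1) is the inversion of \citet{hm}. Property (R3) says that an overwhelming alternative determines the value of the menu. Proofs are in the appendix.

The function $A$ need not be convex or even increasing. Suppose $J=1$, and let $\epsilon$ and $\xi$ be independent centered normals with variances $1-\sigma^2$ and $\sigma^2>0$. Then $A(y)=y\mathcal N(y)+(1-\sigma^2)\mathcal N'(y)$, where $\mathcal N$ is the standard normal CDF. This is negative for all sufficiently low $y$, so the agent would pay to have a poor alternative removed.

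\subsection{Equilibrium condition}
The agent foresees that her future choices will follow \eqref{eq:choice}. Her value function $V$ and choice probabilities $p$ therefore satisfy
\begin{equation}\label{eq:bellman}
v_j=u_j(s)+z_j+\beta P_jKV,\qquad y_j=v_j-v_0,\qquad V=v_0+A(y),\qquad p=C(y).
\end{equation}
A \emph{solution} is a continuous $V$ that satisfies \eqref{eq:bellman} and for which $V(s,z)/(1+|z|)$ is bounded. Iterating \eqref{eq:bellman} shows that $V$ is the expected discounted payoff under the agent's actual behavior, so $V$ is her welfare. Since $A$ need not be monotone, \eqref{eq:bellman} need not be a contraction. We do not assume that the solution is unique.

Much of our analysis uses no relation between $C$ and $A$. We call $(\beta,u,C,A)$ a \emph{reduced structure} if $(\beta,u)$ satisfies Assumption~\ref{as:ci}(iii) and $(C,A)$ is any pair satisfying (R1)--(R3).

Call a direction $d\in\R^J$ \emph{decisive} if, for every $t\ge1$, exactly one $j\in\{0,\dots,J\}$ maximizes $(\Phi^td)_j$. Because $\Phi$ is invertible, every direction outside a countable union of hyperplanes is decisive.

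\begin{lemma}\label{lem:value}
Suppose Assumption~\ref{as:price} holds, and consider a reduced structure.
\begin{enumerate}
\item[(i)] For any solution, $y(s,z)-z$ is bounded, and $y(s,\cdot)$ maps $\R^J$ onto $\R^J$ for each $s$.
\item[(ii)] For any solution, if $d$ is decisive and $z_n-nd$ is bounded, then $y(s,z_n)-z_n$ has a limit that depends on $s$ and $d$ but not on the sequence.
\item[(iii)] If $\cS$ is countable and discrete and $\nu$ has a density, a solution exists.
\end{enumerate}
\end{lemma}

\section{Identification}

The data are the transitions $P_0,\dots,P_J,K$ and the choice probabilities $p(s,z)$ on $\cS\times\R^J$, generated by one solution. Thus we require full support of prices. Two structures are \emph{observationally equivalent} if they have solutions that generate the same data. We first identify $C$ up to location, then $\beta$ and $A$, and finally the two distributions.

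\subsection{Intermediate step: the choice rule}
Prices are not special regressors, because they forecast future prices and so shift continuation values. To separate the two effects we use a feature of the transitions. Call $s$ and $s'$ \emph{twins} if $P_j(\cdot|s)=P_j(\cdot|s')$ for every $j$. For twins, $y(s',z)-y(s,z)$ is a constant vector $\gamma$, with
\[
\gamma_j=[u_j(s')-u_0(s')]-[u_j(s)-u_0(s)].
\]
Let $\Gamma$ be the linear span of these vectors over all pairs of twins.

\begin{assumption}\label{as:twin}
Either (a) there is a state $s^*$ with $P_0(\cdot|s^*)=\dots=P_J(\cdot|s^*)$, or (b) $\Gamma$ contains a decisive direction.
\end{assumption}
\noindent
Under (a), there is one state at which the choice has no effect on the future. Condition (b) holds if $\Gamma=\R^J$. It also holds with a single pair of twins, for almost every value of $\gamma$.

\begin{lemma}\label{lem:index}
Suppose Assumptions~\ref{as:price} and~\ref{as:twin} hold for a reduced structure $(\beta,u,C,A)$. For any observationally equivalent reduced structure $(\tilde\beta,\tilde u,\tilde C,\tilde A)$, there is a constant $\psi\in\R^J$ such that $\tilde y=y+\psi$ and $\tilde C(\cdot+\psi)=C$.
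\end{lemma}

\subsection{The menu value and the discount factor}
The agent reveals her valuation of a menu when she steers toward it or away from it. The next assumption provides two states between which she can steer.

\begin{assumption}\label{as:steer}
There are states $s^+$ and $s^-$ such that:
\begin{enumerate}
\item[(i)] $P_0(\cdot|s^+)=P_0(\cdot|s^-)$;
\item[(ii)] every bounded continuous $f$ on $\cS$ with $P_0f=\dots=P_Jf$ satisfies $f(s^+)=f(s^-)$;
\item[(iii)] for some $c>0$, $y_j(s^+,z)-y_j(s^-,z)\ge c$ for all $z$ and all $j\ge1$.
\end{enumerate}
\end{assumption}
\noindent
By (i), alternative $0$ erases the difference between the two states. Part (ii) is a rank condition. For finite $\cS$, it says that the difference of the point masses at $s^+$ and $s^-$ lies in the span of the rows of the matrices $P_j-P_0$. By (iii), alternative $0$ is relatively more attractive at $s^-$. Parts (i) and (ii) concern observed transitions, and (iii) concerns differences that Lemma~\ref{lem:index} identifies.

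\begin{theorem}\label{th:main}
Suppose the data come from a reduced structure $(\beta,u,C,A)$, and Assumptions~\ref{as:price}--\ref{as:steer} hold. A reduced structure $(\tilde\beta,\tilde u,\tilde C,\tilde A)$ generates the same data if and only if
\[
\tilde\beta=\beta,\qquad\tilde C=C,\qquad\tilde A=A,
\]
and, for some bounded continuous function $k$ on $\cS$,
\begin{equation}\label{eq:shape}
\tilde u_j=u_j-k+\beta P_jk,\qquad j=0,\dots,J.
\end{equation}
In that case $\tilde V=V-k$.
\end{theorem}
\noindent
The competing structure is not required to satisfy Assumptions~\ref{as:twin} and~\ref{as:steer}. The transformation \eqref{eq:shape} is the familiar retiming of payoffs that leaves behavior unchanged \citep{ng,mt}. Fixing $u_0$ removes it.

The argument runs as follows. Write $y^\pm(z)=y(s^\pm,z)$. By Assumption~\ref{as:steer}(i), the value of being at $s^+$ rather than $s^-$ is $A(y^+)-A(y^-)$ plus a constant. Today's choices reveal how the discounted forecast of this value varies with prices. Inverting $K$ gives
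\[
H(z)=\beta\big[A(y^+(z))-A(y^-(z))\big]
\]
up to a constant. The constant is fixed by prices at which alternative $0$ is overwhelming, where $H$ tends to zero. Where alternative $1$ is overwhelming, $H/(y_1^+-y_1^-)$ tends to $\beta$. Finally, $A$ is a telescoping sum of values of $H/\beta$.

\begin{corollary}\label{cor:welfare}
Suppose Assumptions~\ref{as:ci}--\ref{as:steer} hold. Consider a policy that adds known bounded transfers to the $u_j$ and replaces $K$ by a known price process satisfying Assumption~\ref{as:price}. The set of pairs $(p^{\rm new},V^{\rm new}-V)$, taken over the solutions under the policy, is identified.
\end{corollary}
\noindent
Indeed, $V^{\rm new}\mapsto V^{\rm new}-k$ is a bijection between the solutions of two observationally equivalent structures under the policy, and it preserves choice probabilities.

\subsection{Tastes and mistakes}
The choice rule gives the distribution of the total shock, since $1-\sum_{j\ge1}C_j(y)=\Pr(\eta\le-y)$. Let $\varphi_\eta$ be its characteristic function. To extract the information in $A$, define
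\begin{equation}\label{eq:Lambda}
\Lambda(t)=\E\big[(1-i\,t\tr\xi)\exp(i\,t\tr\eta)\big],\qquad t\in\R^J .
\end{equation}

\begin{lemma}\label{lem:fourier}
Suppose Assumption~\ref{as:ci} holds. Then $A$ and $\Lambda$ determine each other. If $\epsilon$ and $\xi$ are square integrable, $A$ determines the matrix $B=\E\epsilon\epsilon\tr-\E\xi\xi\tr$. If also $J=1$, then
\begin{equation}\label{eq:area}
\E\epsilon^2-\E\xi^2=2\int_{-\infty}^{\infty}\big[A(y)-\max(y,0)\big]\,dy .
\end{equation}
\end{lemma}
\noindent
Under independence, the second moment of $\eta$ is the \emph{sum} of those of tastes and mistakes. By \eqref{eq:area}, the area under the option value curve gives their \emph{difference}. The next theorem extends this from second moments to whole distributions. For $J>1$, the scalar function $A$ reveals only one directional derivative of $\log\varphi_\xi$ at each point. That direction is radial, which is enough.

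\begin{theorem}\label{th:split}
Suppose Assumptions~\ref{as:ci}--\ref{as:steer} hold.
\begin{enumerate}
\item[(i)] The identified set for the distribution of $(\epsilon,\xi)$ consists of the distributions that satisfy Assumption~\ref{as:ci}(ii) and have the true $\varphi_\eta$ and $\Lambda$. In particular, $\E\xi$ is identified. If $J=1$, so is $\E[\xi\mid\eta]$.
\item[(ii)] Suppose $\epsilon$ and $\xi$ are known to be independent. If $\varphi_\eta$ has no zeros, both distributions are identified, by
\begin{equation}\label{eq:formula}
\varphi_\xi(t)=\exp\left\{\int_0^1\Big[1-\frac{\Lambda(\lambda t)}{\varphi_\eta(\lambda t)}\Big]\frac{d\lambda}{\lambda}\right\},\qquad \varphi_\epsilon=\frac{\varphi_\eta}{\varphi_\xi}.
\end{equation}
Both are also identified if, instead, $\E\exp(a|\eta|)<\infty$ for some $a>0$.
\end{enumerate}
\end{theorem}
\noindent
For $J=1$, $\E[\xi\mid\eta=-y]$ is the average mistake of those who are just indifferent at $y$. This is the average marginal bias of \citet{at}, obtained here without a debiasing treatment. Under (ii), the gain from eliminating mistakes is identified too, because one can solve \eqref{eq:bellman} with $\E M(y+\epsilon)$ in place of $A(y)$. Part (i) shows that some restriction like independence is needed for the full decomposition: mistakes with $\E[\xi\mid\eta]=0$ leave no trace.

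Dynamics and persistence are both essential. If $P_0=\dots=P_J$, then $y$ does not depend on $A$, and the data say nothing about how $\eta$ splits. The same is true if $\cS$ is finite and prices are serially independent. In that case $y=z+\delta(s)$ for some $\delta$. Given any $\tilde A$, put $\tilde V=\tilde A(z+\delta(s))$ and $\tilde u_j=\delta_j-\beta P_jK\tilde V$. These payoffs do not depend on $z$, and they reproduce $y$.

\section{Naivete and State-Dependent Bias}

\subsection{Unforeseen mistakes}
Suppose the agent actually maximizes $v_j+\eta_j+\omega_j$, but forecasts her behavior as if $\omega=0$. The unforeseen mistake $\omega\in\R^J$ is drawn afresh in each period from a fixed distribution. Then \eqref{eq:bellman} holds with $A$ computed from $(\epsilon,\xi)$ and $C$ computed from $\eta+\omega$, and $V$ is now her perceived welfare. This is still a reduced structure. Let
\[
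\Omega=\E(\xi+\omega)(\xi+\omega)\tr
\]
be the mean squared total mistake.

\begin{theorem}\label{th:naive}
Suppose Assumptions~\ref{as:ci}--\ref{as:steer} hold. Suppose it is known that $\epsilon,\xi,\omega$ are mutually independent and square integrable, with $\E\omega=0$. Then $\beta$ and the matrix $\Sigma=\E(\eta+\omega)(\eta+\omega)\tr-B$ are identified, and in the positive semidefinite order
\[
\tfrac12\Sigma\ \preceq\ \Omega\ \preceq\ \Sigma .
\]
In particular, the agent makes no mistakes if and only if $\Sigma=0$. For every positive definite $\Sigma$, there are two observationally equivalent shock distributions, one with $\Omega=\Sigma/2$ and the other with $\Omega=\Sigma$.
\end{theorem}
\noindent
The two distributions are explicit. An agent with Laplace tastes and foreseen Gaussian mistakes of half the variance behaves exactly like an agent with those Gaussian shocks as tastes and those Laplace shocks as unforeseen mistakes.

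\subsection{Biases that depend on the state}
We return to an agent who foresees her mistakes, and let her maximize $v_j+b_j(S)+\eta_j$. The bias $b:\cS\to\R^J$ is bounded, measurable and unknown. Since the mean of $\xi$ is free, we normalize $b(s^-)=0$. With the index $I=y+b(s)$, the last two equations of \eqref{eq:bellman} become
\begin{equation}\label{eq:bias}
V=v_0+A(I)-b(s)\tr C(I),\qquad p=C(I).
\end{equation}

\begin{theorem}\label{th:bias}
Suppose Assumptions~\ref{as:ci}--\ref{as:steer} hold, with $u+b$ in place of $u$ in Assumption~\ref{as:twin} and $I$ in place of $y$ in Assumption~\ref{as:steer}. Suppose also that parts (i) and (ii) of Assumption~\ref{as:steer} hold for every pair of states, and that $\beta$ is known. Then $b$, $C$ and $A$ are identified, $u$ is identified up to \eqref{eq:shape}, and the conclusions of Theorem~\ref{th:split} hold.
\end{theorem}
\noindent
The bias and the payoff have the same effect on choices made at $s$. They have different effects on how much the agent wants to reach $s$.

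\section{Applications: Switching Costs and Engine Replacement}

\subsection{Switching costs}
Let $S$ be last period's choice, and let $u_j(s)=\alpha_j-c_j\mathbb I\{j\ne s\}$ with every $c_j>0$. This is the basic model of brand choice, plan choice, and entry and exit. All states are twins, and
\[
y(j,z)-y(0,z)=c_j\e_j+c_0\one,\qquad j=1,\dots,J.
\]
These vectors are the columns of a positive definite matrix, so $\Gamma=\R^J$ and Assumption~\ref{as:twin}(b) holds. Since $P_jf\equiv f(j)$, parts (i) and (ii) of Assumption~\ref{as:steer} hold for every pair of states. Part (iii) holds with $s^+=1$ and $s^-=0$. Hence Assumptions~\ref{as:twin} and~\ref{as:steer} hold for every discount factor and every shock distribution.

Now suppose the agent also overrates her previous choice by $\kappa\ge0$, and foresees this. After normalization, $b(j)=\kappa(\e_j+\one)$ for $j\ge1$, and the calculation above applies with $c_j+\kappa$ in place of $c_j$. The round-trip cost $c_j+c_l=u_j(j)+u_l(l)-u_j(l)-u_l(j)$, for $j\neq l$, is unchanged by \eqref{eq:shape}. With $\beta$ known, Theorem~\ref{th:bias} therefore identifies the real round-trip costs and the inertia $\kappa$ separately. Applied work has had to treat the welfare-relevant share of switching costs as a free parameter; see \citet{handel}.

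\subsection{Engine replacement}
Consider the model of \citet{rust87} with a varying engine price $Z$. Mileage is $s\in\{0,\dots,n\}$. Alternative $0$ replaces the engine and has a constant payoff. Alternative $1$ keeps it, at an increasing operating cost. Next period's mileage is $\min(\iota,n)$ after replacing and $\min(s+\iota,n)$ after keeping, where $\iota\ge0$ is a random integer with $\Pr(\iota=0)>0$.

Assumption~\ref{as:twin}(a) holds at $s^*=0$. The matrix $P_0$ has identical rows, and $P_1$ is triangular with a positive diagonal. Thus $P_1f=P_0f$ forces $f$ to be constant, and parts (i) and (ii) of Assumption~\ref{as:steer} hold for every pair of states.

For part (iii), take $s^+=0$ and $s^-=n$. It holds if $V$ is nonincreasing in mileage. Whatever the shape of $V$, it also holds if the operating costs at $0$ and $n$ differ by more than $2\beta\|A-M\|_\infty/(1-\beta)$. To see this, note that the model without shocks has a contractive Bellman operator and a nonincreasing value function, and $V$ lies within $\|A-M\|_\infty/(1-\beta)$ of that function.

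\section{Conclusions}
DDC models assume that the shocks which make behavior random are also payoffs. We have given conditions under which this assumption can be dropped. With persistent prices and an agent who foresees her mistakes, today's choice reveals what she expects to get from tomorrow's choice. This identifies welfare effects and, under independence and a deconvolution condition, the distributions of tastes and mistakes.

Our results concern identification only. They use serially independent shocks and prices with full support. The construction inverts a conditional expectation operator and takes limits at extreme prices, so an estimator would need regularization. Rates of convergence, and bounds when prices have bounded support, remain open.

\appendix
\section{Proofs}

To cover Theorem~\ref{th:bias} as well, we prove Lemma~\ref{lem:value}(i)--(ii) and Lemma~\ref{lem:index} for a slightly more general system. In it, the last two equations of \eqref{eq:bellman} are
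\begin{equation}\label{eq:general}
V=v_0+A_s(y),\qquad p=C(I),\qquad I=y+b(s),
\end{equation}
where $b$ is bounded, $C$ satisfies (R1), and the functions $A_s$ satisfy the bound in (R2) and the limit in (R3) uniformly in $s$. The conclusions then hold with $I$ in place of $y$, and the vectors $\gamma$ are computed from $u+b$. In Sections 2 and 3, $b=0$, $I=y$ and $A_s=A$.

\subsection{Proof of Lemma~\ref{lem:basic}}
Let $y\ne y'$, and pick $j,l\in\{0,\dots,J\}$ with $(y-y')_j>(y-y')_l$. By convexity of $M$, the variable $(y-y')\tr[\nabla M(y+\eta)-\nabla M(y'+\eta)]$ is nonnegative. It is positive on the nonempty open set of $\eta$ where $j$ is the unique maximizer at $y$ and $l$ is the unique maximizer at $y'$. Its mean is therefore positive, which gives (R1).

Ties have probability zero at each $y$, so $A$ is continuous by \eqref{eq:A} and dominated convergence. Also $|A-M|\le\E|\eta|+\E|\xi|$. This gives (R2).

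Let $\ell_j(y)>0$ and $Y=Y(y)$. Then $0\le y_j-y_Y\le\eta_Y-\eta_j\le2|\eta|$, so $Y\ne j$ requires $2|\eta|\ge\ell_j(y)$. Since $\E\epsilon_j=0$,
\[
|A(y)-y_j|=\big|\E[y_Y-y_j+\epsilon_Y-\epsilon_j]\big|\le2\,\E\big[(|\eta|+|\epsilon|)\,\mathbb I\{2|\eta|\ge\ell_j(y)\}\big].
\]
This gives (R3). The same argument shows that $\Pr(Y(y)=j)\to1$ as $\ell_j(y)\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:value}}
(i) The norm $\|\Phi^t\|$ grows at most polynomially in $t$. Hence, for $g(z)=1+|z|$, the function $K^tg$ is bounded by $g$ times a polynomial in $t$. It follows that $m=\sum_{t\ge0}\beta^tK^tM$ is continuous, has linear growth, and satisfies $m=M+\beta Km$. Put
\[
W=V-m,\qquad w_j=u_j+\beta P_jKW .
\]
Then $v_j=z_j+w_j+\beta Km$, and the equilibrium condition becomes
\begin{equation}\label{eq:W}
y_j=z_j+w_j-w_0,\qquad W=w_0+A_s(y)-M(z).
\end{equation}
The quantity $w_0+M(y)-M(z)=\max_j(z_j+w_j)-\max_jz_j$ lies between $\min_jw_j$ and $\max_jw_j$. With $c_0=\max_j\|u_j\|_\infty+\sup_s\|A_s-M\|_\infty$, we obtain
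\begin{equation}\label{eq:bound}
|W|\le c_0+\beta\max_j|P_jKW| .
\end{equation}
Start from $|W|\le c_1g$ and iterate. This gives $|W|\le c_0/(1-\beta)+c_1\beta^tK^tg$ for every $t$, so $|W|\le c_0/(1-\beta)$.

Thus $\delta(s,z)=I(s,z)-z$ is bounded. It is continuous in $z$ by dominated convergence. For any $q\in\R^J$, Brouwer's theorem gives a fixed point of $z\mapsto q-\delta(s,z)$, and at that point $I(s,z)=q$.

(ii) For $t\ge1$, let $j_t$ be the maximizer of $(\Phi^td)_j$. Define uniformly bounded functions on $\cS$ by $W_t=u_{j_t}+\beta P_{j_t}W_{t+1}$, that is, by the corresponding discounted series. For a bounded function $f(s,z)$ and $t\ge0$, write
\[
[f]_t=\sup_{r>0}\ \limsup_{n\to\infty}\ \sup\big\{|f(s,z)|:\ s\in\cS,\ |z-n\Phi^td|\le r\big\}.
\]
If $|z-n\Phi^td|\le r$, then $|\Phi z+\nu-n\Phi^{t+1}d|\le\|\Phi\|r+|\nu|$. Splitting the expectation at $|\nu|\le r'$ and letting $r'\to\infty$ gives $[Kf]_t\le[f]_{t+1}$. Also $[P_jf]_t\le[f]_t$.

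Fix $t\ge1$ and $r$. On the set $|z-n\Phi^td|\le r$, both $\ell_{j_t}(z)$ and $\ell_{j_t}(y(s,z))$ tend to infinity uniformly. By \eqref{eq:W} and (R3), $[W-w_{j_t}]_t=0$. Therefore
\[
[W-W_t]_t=\beta\,[P_{j_t}K(W-W_{t+1})]_t\le\beta\,[W-W_{t+1}]_{t+1}.
\]
These numbers are bounded uniformly in $t$, so they all vanish. In particular $[KW-W_1]_0=0$, and
\[
\delta_j(s,z_n)\to b_j(s)+u_j(s)-u_0(s)+\beta(P_j-P_0)W_1(s).
\]

(iii) Let $\mathcal W$ be the set of continuous functions bounded by $c_0/(1-\beta)$, with the topology of uniform convergence on compact sets. It is a closed convex subset of a Fr\'echet space. The right side of the second equation in \eqref{eq:W} defines a map $T$, which sends $\mathcal W$ into itself by the calculation leading to \eqref{eq:bound}.

Since $\nu$ has a density, $K(\cdot|z)$ is continuous in total variation. Hence the functions $P_jKW$, $W\in\mathcal W$, are equicontinuous, and so is $T(\mathcal W)$. By the Arzel\`a--Ascoli theorem, $T(\mathcal W)$ is relatively compact. Dominated convergence and equicontinuity show that $T$ is continuous. The Schauder--Tychonoff theorem gives a fixed point $W$, and $V=W+m$ is a solution. \qed

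\subsection{Proof of Lemma~\ref{lem:index}}
Every $q\in\R^J$ equals $I(s,z)$ for some $(s,z)$, and then $C(q)=p(s,z)=\tilde C(\tilde I(s,z))$. Since $\tilde C$ is one-to-one, there is a unique $\psi(q)$ with $\tilde C(q+\psi(q))=C(q)$. Moreover,
\begin{equation}\label{eq:psi}
\psi(I(s,z))=\tilde I(s,z)-I(s,z)=\tilde\delta(s,z)-\delta(s,z)\qquad\text{for all }(s,z).
\end{equation}
By Lemma~\ref{lem:value}(i), $\psi$ is bounded. We must show that it is constant.

Under Assumption~\ref{as:twin}(a), $\delta(s^*,\cdot)$ and $\tilde\delta(s^*,\cdot)$ are constant, so \eqref{eq:psi} gives the result.

Under (b), take a pair of twins, with vectors $\gamma$ and $\tilde\gamma$ in the two structures. By \eqref{eq:psi} and surjectivity, $\psi(q+\gamma)-\psi(q)=\tilde\gamma-\gamma$ for all $q$. Since $\psi$ is bounded, $\tilde\gamma=\gamma$, and $\gamma$ is a period of $\psi$.

Write the decisive direction as a finite sum $d=\sum_la_l\gamma^l$ of such vectors. Then $g_n=\sum_l\lfloor na_l\rfloor\gamma^l$ is a period of $\psi$, and $g_n-nd$ is bounded. Fix $s$. Given $q$, choose $z_n$ with $I(s,z_n)=q+g_n$. Then $z_n-nd$ is bounded, and
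\[
\psi(q)=\psi(q+g_n)=\tilde\delta(s,z_n)-\delta(s,z_n).
\]
By Lemma~\ref{lem:value}(ii), applied to both structures, the right side has a limit that does not depend on $q$. \qed

\subsection{Proof of Theorem~\ref{th:main}}
If the stated equalities hold, $\tilde V=V-k$ gives $\tilde v_j=v_j-k$ for every $j$. Thus it solves \eqref{eq:bellman} with the same $p$. We prove the converse in five steps.

\emph{Step 1: if $f$ is bounded and continuous on $\R^J$ and $Kf$ is constant, then $f$ is constant.} We use Wiener's theorem: the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1(\R^J)$ \citep[Chapter 9]{rudin}. Subtracting a constant, suppose $Kf=0$. Since $\Phi$ is invertible, $\E f(q+\nu)=0$ for all $q$. Hence $\E f(q+\nu+N)=0$ for all $q$, where $N$ is an independent standard normal vector. The density of $\nu+N$ has a Fourier transform without zeros, so $f$ annihilates $L^1$. By continuity, $f=0$.

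\emph{Step 2: the value of $s^+$ relative to $s^-$.} Define $W$ and $\tilde W$ as in the proof of Lemma~\ref{lem:value}, each with its own discount factor. The function $D=\beta W-\tilde\beta\tilde W$ is bounded and continuous. By Lemma~\ref{lem:index}, $\tilde y=y+\psi$. By \eqref{eq:W}, $(P_j-P_0)KD$ therefore does not depend on $z$.

For each $z$, the bounded continuous function $f_z=KD(\cdot,z)-KD(\cdot,0)$ thus satisfies $P_0f_z=\dots=P_Jf_z$. By Assumption~\ref{as:steer}(ii), $f_z(s^+)=f_z(s^-)$. In other words, $K[D(s^+,\cdot)-D(s^-,\cdot)]$ is constant. By Step 1, so is $D(s^+,\cdot)-D(s^-,\cdot)$.

By Assumption~\ref{as:steer}(i) and \eqref{eq:W},
\[
W(s^+,z)-W(s^-,z)=u_0(s^+)-u_0(s^-)+A(y^+(z))-A(y^-(z)),
\]
and likewise for $\tilde W$. Hence there is a constant $c_2$ such that, for all $z$,
\begin{equation}\label{eq:key}
\beta\big[A(y^+)-A(y^-)\big]-\tilde\beta\big[\tilde A(y^++\psi)-\tilde A(y^-+\psi)\big]=c_2 .
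\end{equation}

\emph{Step 3: the discount factor.} Recall that $y^\pm(z)-z$ is bounded. Let $z=-n\one$ and $n\to\infty$. By (R3) with $j=0$, all four menu values in \eqref{eq:key} tend to zero, so $c_2=0$. Next let $z=n\e_1$. By (R3) with $j=1$, $(\beta-\tilde\beta)(y_1^+-y_1^-)\to0$. Since $y_1^+-y_1^-\ge c$, we get $\tilde\beta=\beta$.

\emph{Step 4: the menu value.} Put $h(q)=A(q)-\tilde A(q+\psi)$. Equation \eqref{eq:key} now says that $h(y^+(z))=h(y^-(z))$ for all $z$. Fix $q^0\in\R^J$. Given $q^n$, choose $z_n$ with $y^+(z_n)=q^n$, and set $q^{n+1}=y^-(z_n)$. Then $h(q^n)=h(q^0)$ for all $n$, and $q^n\le q^0-nc\one$ by Assumption~\ref{as:steer}(iii). By (R3), $h(q^n)\to0$. Hence $h\equiv0$.

For $j\ge1$, (R3) also gives $h(n\e_j)\to-\psi_j$. So $\psi=0$, and therefore $\tilde A=A$, $\tilde C=C$ and $\tilde y=y$.

\emph{Step 5: payoffs.} Let $k=V-\tilde V=W-\tilde W$, which is bounded and continuous. Since $V-v_j=A(y)-y_j=\tilde V-\tilde v_j$,
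\[
k=u_j-\tilde u_j+\beta P_jKk,\qquad j=0,\dots,J.
\]
For $j=0$, the only bounded solution is $k=\sum_{t\ge0}\beta^tP_0^t(u_0-\tilde u_0)$, which does not depend on $z$. This proves \eqref{eq:shape}. \qed

\subsection{Proof of Lemma~\ref{lem:fourier}}
Let $L=(\partial_1+\dots+\partial_J)\,\partial_1\cdots\partial_J$. Almost everywhere, $\sum_j\partial_jM(y)=1-\mathbb I\{y\le0\}$. For $\chi\in C_c^\infty(\R^J)$ we have $\int\partial_1\cdots\partial_J\chi=0$, so one integration by parts gives
\[
\int M(y+q)\,L\chi(y)\,dy=\int_{\{y\le-q\}}\partial_1\cdots\partial_J\chi(y)\,dy=\chi(-q).
\]
Put $\zeta(q)=\chi(-q)$. Since $M$ is Lipschitz, we may differentiate in $q$ to get $\int\nabla M(y+q)\,L\chi(y)\,dy=\nabla\zeta(q)$. By \eqref{eq:A} and Fubini's theorem,
\begin{equation}\label{eq:functional}
\int A(y)\,L\chi(y)\,dy=\cL(\zeta),\qquad\text{where}\quad\cL(\zeta)=\E\big[\zeta(\eta)-\xi\tr\nabla\zeta(\eta)\big].
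\end{equation}
So $A$ determines $\cL$ on $C_c^\infty$.

Let $\rho\in C_c^\infty$ equal one near the origin, and put $\zeta_n(q)=\zeta(q)\rho(q/n)$. If $\zeta$ is smooth with bounded gradient, then $|\zeta_n(q)|/(1+|q|)$ and $|\nabla\zeta_n|$ are bounded uniformly in $n$. Dominated convergence gives $\cL(\zeta_n)\to\cL(\zeta)$. Thus the values of $\cL$ on $C_c^\infty$ determine its values on all such $\zeta$. Taking $\zeta(q)=\exp(i\,t\tr q)$ shows that $A$ determines $\Lambda$.

Conversely, $\Lambda$ determines $\cL$ on $C_c^\infty$ by Fourier inversion, and hence on all smooth functions with bounded gradient. For $g\in C_c^\infty$, the function $\zeta(q)=\int M(y+q)g(y)\,dy$ is of this kind, and $\cL(\zeta)=\int A(y)g(y)\,dy$. So $\Lambda$ determines the continuous function $A$.

With finite second moments, the cutoff argument also applies to $\zeta(q)=(a\tr q)^2$, $a\in\R^J$. For this function,
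\[
\cL(\zeta)=\E\big[(a\tr\eta)^2-2(a\tr\xi)(a\tr\eta)\big]=\E(a\tr\epsilon)^2-\E(a\tr\xi)^2=a\tr Ba .
\]
Finally, let $J=1$. Since $\E\epsilon=0$,
\[
A(y)-\max(y,0)=\E\big[(y+\epsilon)\big(\mathbb I\{y>-\eta\}-\mathbb I\{y>0\}\big)\big].
\]
Integrating over $y$ gives $\E[\epsilon\eta-\eta^2/2]=(\E\epsilon^2-\E\xi^2)/2$. \qed

\subsection{Proof of Theorem~\ref{th:split}}
(i) By Lemma~\ref{lem:basic} and Theorem~\ref{th:main}, a distribution of $(\epsilon,\xi)$ is compatible with the data if and only if it generates the true $C$ and $A$. The function $C$ and the distribution of $\eta$ determine each other, and by Lemma~\ref{lem:fourier} so do $A$ and $\Lambda$. This gives the identified set. The mean $\E\xi=\E\eta$ is constant on it.

If $J=1$, then $\E[\xi\exp(it\eta)]=[\varphi_\eta(t)-\Lambda(t)]/(it)$ for $t\ne0$. This is the Fourier transform of $\E[\xi\mid\eta=\cdot\,]$ times the density of $\eta$, so it determines $\E[\xi\mid\eta]$.

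(ii) Under independence, $\varphi_\eta=\varphi_\epsilon\varphi_\xi$, and \eqref{eq:Lambda} becomes
\begin{equation}\label{eq:radial}
\Lambda(t)=\varphi_\epsilon(t)\big[\varphi_\xi(t)-t\tr\nabla\varphi_\xi(t)\big].
\end{equation}
Suppose $\varphi_\eta$ has no zeros on the segment from $0$ to $t$. Then, for $0<\lambda\le1$,
\[
\frac1\lambda\Big[1-\frac{\Lambda(\lambda t)}{\varphi_\eta(\lambda t)}\Big]=\frac{1}{\varphi_\xi(\lambda t)}\,\frac{d}{d\lambda}\varphi_\xi(\lambda t).
\]
The right side is continuous on $[0,1]$, and $\varphi_\xi(0)=1$. Integrating gives \eqref{eq:formula} at $t$. If $\varphi_\eta$ has no zeros, this holds for every $t$.

In any case, \eqref{eq:formula} holds in a ball around the origin. Suppose $\E\exp(a|\eta|)<\infty$. By independence and Fubini's theorem, $\E\exp(a|q+\xi|)<\infty$ for some $q$. So $\xi$ has an exponential moment, and likewise $\epsilon$. This applies to every independent decomposition of $\eta$. The functions $\varphi_\xi$ and $\varphi_\epsilon$ are then real analytic on each line through the origin, and are determined by their values in the ball. \qed

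\subsection{Proof of Theorem~\ref{th:naive}}
The vector $\eta+\omega$ has a positive density, so $C$ satisfies (R1). By Theorem~\ref{th:main}, $\beta$, $C$ and $A$ are identified. The function $C$ gives the distribution of $\eta+\omega$, and $A$ gives $B$ by Lemma~\ref{lem:fourier}. So $\Sigma$ is identified. By independence and $\E\epsilon=\E\omega=0$,
\[
\Sigma=2\,\E\xi\xi\tr+\E\omega\omega\tr,\qquad\Omega=\E\xi\xi\tr+\E\omega\omega\tr .
\]
The bounds follow.

For the last claim, let $G$ be centered normal with covariance $\Sigma/2$. Let $G^*$ be an independent Laplace vector: a centered normal vector with covariance $\Sigma$, multiplied by the square root of an independent standard exponential variable. Then $G^*$ has covariance $\Sigma$, and
\[
\varphi_G(t)=\exp(-t\tr\Sigma t/4),\qquad\varphi_{G^*}(t)=\frac{1}{1+t\tr\Sigma t/2}.
\]
Compare $(\epsilon,\xi,\omega)=(G^*,G,0)$ with $(\epsilon,\xi,\omega)=(G,0,G^*)$. The total shock is the same, so $C$ is the same. By \eqref{eq:radial}, the first has
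\[
\Lambda(t)=\varphi_{G^*}(t)\,\varphi_G(t)\,(1+t\tr\Sigma t/2)=\varphi_G(t),
\]
and the second also has $\Lambda=\varphi_G$. By Lemma~\ref{lem:fourier}, $A$ is the same. For any $\beta$ and $u$, the two therefore have the same solutions and choice probabilities. The first has $\Omega=\Sigma/2$ and the second has $\Omega=\Sigma$. \qed

\subsection{Proof of Theorem~\ref{th:bias}}
System \eqref{eq:bias} has the form \eqref{eq:general}, with $A_s(y)=A(y+b(s))-b(s)\tr C(y+b(s))$. Since $b$ is bounded, the proof of Lemma~\ref{lem:basic} shows that the required bound and limit hold uniformly in $s$.

Take an observationally equivalent structure with the same $\beta$ and with $\tilde b(s^-)=0$. By Lemma~\ref{lem:index}, $\tilde I=I+\psi$ and $\tilde C(\cdot+\psi)=C$. Because $b$ and $\tilde b$ do not depend on $z$, neither does $(P_j-P_0)K(W-\tilde W)$. Apply Step 2 of the proof of Theorem~\ref{th:main} to the pair $(s,s^-)$, for an arbitrary $s$. With $h(q)=A(q)-\tilde A(q+\psi)$, it shows that
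\[
h(I(s,z))-h(I(s^-,z))-[b(s)-\tilde b(s)]\tr C(I(s,z))
\]
does not depend on $z$. Along $z=-n\one$ each term tends to zero, so the expression is identically zero. Along $z=n\e_j$, both values of $h$ tend to $-\psi_j$, and $C(I(s,z))\to\e_j$. Hence $\tilde b_j(s)=b_j(s)$ for all $j$ and $s$.

It follows that $h(I(s^+,z))=h(I(s^-,z))$ for all $z$. Step 4 of the proof of Theorem~\ref{th:main}, with $I$ in place of $y$, gives $\psi=0$, $\tilde A=A$ and $\tilde C=C$. Then $\tilde y=y$ and $\tilde A_s=A_s$, so Step 5 gives \eqref{eq:shape}. Finally, the shock distribution enters \eqref{eq:bias} only through $C$ and $A$, so the proof of Theorem~\ref{th:split} applies unchanged. \qed

\end{document}
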